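# Which Multiple-Choice Questions Can Be Elicited from Finitely Many Observations?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lambert and Shoham showed that a multiple-choice question about a distribution on finitely many outcomes can be elicited from one observation exactly when its cells form a power diagram. We characterize the questions that can be elicited from some finite number of independent observations, with no assumption on the shape of the cells. The cells must be defined by polynomial inequalities, they must meet along algebraic sets, and they must pass a finite combinatorial test. With at most three outcomes, the first two conditions suffice. With $n\ge4$ outcomes they do not, even if every set of $n-2$ answers can be elicited on its own. For semialgebraic questions with algebraic coefficients, the characterization makes the least number of observations, finite or infinite, computable. That number is not bounded in terms of the number of outcomes, the number of answers, and the number and degrees of the defining inequalities.

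**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Elicitation, multiple-choice questions, repeated observations, semialgebraic sets

## 1. INTRODUCTION

Suppose a principal hires an expert who knows the distribution of a random event. She asks him *"Which of these investments has the larger variance?"*, *"Which has the larger Sharpe ratio?"*, or *"Which horse is the second most likely to win?"*. To keep him honest, she pays him according to his answer and to data that she collects afterwards.

Each answer has a *cell*, the set of distributions under which it is correct. Lambert and Shoham [14] proved that one observation provides strict incentives if and only if the cells form a power diagram. Frongillo and Kash [11] extended this theorem to other type spaces, and Borgwardt and Frongillo [8] showed how to test its condition. The condition is demanding: cells must be convex polyhedra, which rules out the questions above in general.

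Often, however, the event can be observed several times. Casalaina-Martin et al. [10] introduced payoffs that depend on $k$ independent observations, and noted that two observations can compare a variance with a threshold. Azrieli et al. [3] study repeated observations in general statistical models. For multiple-choice questions, the characterization in [10] applies the one-observation theorem to $k$-tuples: the cells must be cut out of a Voronoi diagram by the set of product distributions. This is a separate condition for each $k$. If it fails for the values tried so far, it does not say whether more data would help.

We answer this for all multiple-choice questions. Theorem 4.1 gives necessary and sufficient conditions for *some* finite number of observations to be enough. The conditions refer neither to $k$ nor to payoffs, and the cells may be curved, nonconvex or disconnected. In geometric terms, we characterize the maximization diagrams of polynomials on the simplex, which have recently been used to model microstructures [9].

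The closest mathematical work is that of Acquistapace, Andradas and Broglia [1]. Using spaces of orderings, they decide whether *two* semialgebraic sets can be separated by a polynomial. We borrow their idea of projecting the sets onto the walls of a resolution of singularities, as "shadows" and "counter-shadows". With two labels, our Theorem 4.2 is a version of their criterion. Our problem does not reduce to theirs, because the differences between payoffs must add up to zero around every cycle of answers. Indeed, Section 6 shows that it does not reduce to any bounded number of answers. We obtain a criterion for any number of answers, with exact ties on the boundaries, by a direct construction. Our recursive splitting of the answers resembles Kontsevich's observation on how graphs of polynomials can cross [12], and gluing by the Łojasiewicz inequality is a standard technique in separation theory [2].

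Sections 2 and 3 set up the model and notation. Section 4 contains the characterization. Section 5 simplifies it for three outcomes, and Section 6 shows that this simplification fails from four outcomes on. Section 7 treats two of the questions above.

## 2. MODEL

Let $\Omega$ be a set of $n$ outcomes and $\Delta(\Omega)$ the simplex of distributions over $\Omega$. We follow the definitions of [14], except that the principal observes several outcomes.

*Definition 1.* A *question* $\Upsilon$ consists of a finite set of answers $\mathcal A$ and a *cell* $\Upsilon(a)\subseteq\Delta(\Omega)$ for each answer. The cells cover $\Delta(\Omega)$, and none contains another. Answer $a$ is *correct* under $P$ when $P\in\Upsilon(a)$.

*Definition 2.* A *payoff with $k$ observations* is a function $\Pi:\mathcal A\times\Omega^k\to\mathbb R$. It is *strictly proper* if, for all $P$, the answers that maximize $\mathbb E[\Pi(a,\omega_1,\dots,\omega_k)]$ are exactly the correct ones, where the $\omega_i$ are drawn independently from $P$. A question is *finitely implementable* if it has a strictly proper payoff for some $k$.

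LEMMA 2.1. *A strictly proper payoff with $k$ observations exists if and only if there are polynomials $(f_a)_{a\in\mathcal A}$ of degree at most $k$ such that, for all $a,b$,*

$$f_a=f_b\ \text{ on }\Upsilon(a)\cap\Upsilon(b),\qquad f_a>f_b\ \text{ on }\Upsilon(a)\setminus\Upsilon(b).\tag{1}$$

PROOF. The expected payoff of $a$ is $\sum\Pi(a,\omega_1,\dots,\omega_k)P(\omega_1)\cdots P(\omega_k)$, an arbitrary homogeneous polynomial of degree $k$. Since $\sum_\omega P(\omega)=1$, these restrict to all polynomials of degree at most $k$ on the simplex. Condition (1) restates strict properness. □

We call a subset $B\subseteq\mathcal A$ *implementable* if some polynomials satisfy (1) for all $a,b\in B$.

## 3. NOTATION

We identify the affine hull of $\Delta(\Omega)$ with $\mathbb R^{n-1}$. For a family of functions $(f_a)$ we write $f_{ab}=f_a-f_b$. For $s\in\{\pm1\}^r$ and an integer vector $e$, we write $s^e=\prod_i s_i^{e_i}$, and similarly for monomials. Topological terms refer to the Euclidean topology unless we say "Zariski".

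Our reference for real algebraic geometry is [7]. Every algebraic set is the zero set of one nonnegative polynomial. A *variety* is a set $U=V\setminus V'$, where $V$ is an irreducible algebraic set and $V'$ is a proper algebraic subset containing its singular points. A variety is a manifold with finitely many connected components, all semialgebraic. A polynomial that vanishes on a nonempty open subset of $U$ vanishes on $V$. A *regular function* on $U$ is a quotient of polynomials whose denominator has no zero on $U$.

A *stratification* of an algebraic set $V$ is a chain of algebraic sets $\emptyset=V_0\subset\dots\subset V_l=V$ whose *strata* $V_i\setminus V_{i-1}$ are varieties. It is *adapted* to a finite list of polynomials if each of them is identically zero or nowhere zero on each stratum. Adapted stratifications exist. Take an irreducible component of $V$, and delete from it the other components, its singular points, and the zeros of the listed polynomials that do not vanish on it identically. What is left is the last stratum. Repeat with the rest of $V$; the process stops because descending chains of algebraic sets are finite.

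We use two classical theorems.

**Łojasiewicz inequality** [7, Corollary 2.6.7]. Let $g,h$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $h=0$. Then $|g|^N\le c|h|$ for some integer $N\ge1$ and some $c>0$.

**Resolution of singularities** [13]. Every variety is isomorphic, by a regular map with regular inverse, to a set $X\setminus W$. Here $X$ is a compact nonsingular irreducible algebraic set, and $W$ is a proper algebraic subset with normal crossings. That is, each point of $W$ has a Zariski neighborhood in $X$ on which $W$ is the zero set of a product of polynomials whose differentials on $X$ are linearly independent. (The projective compactification is made affine by [7, Theorem 3.4.4].)

## 4. CHARACTERIZATION RESULTS

### 4.1 Finitely implementable questions

We begin with two necessary conditions. Let $Z_{ab}$ be the smallest algebraic set containing $\Upsilon(a)\cap\Upsilon(b)$.

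*Definition 3.* A question is an *algebraic complex* if

- each cell is the set of distributions satisfying finitely many polynomial inequalities $g\ge0$, and
- $\Upsilon(a)\cap Z_{ab}=\Upsilon(b)\cap Z_{ab}$ for all answers $a,b$.

PROPOSITION 4.1. *If $\Upsilon$ is finitely implementable, then it is an algebraic complex.*

PROOF. Let $f$ satisfy (1). Then $\Upsilon(a)=\{P\in\Delta(\Omega): f_{ab}(P)\ge0\text{ for all }b\}$. The polynomial $f_{ab}$ vanishes on $\Upsilon(a)\cap\Upsilon(b)$, hence on $Z_{ab}$. So on $Z_{ab}$, answer $a$ is optimal exactly when $b$ is. □

**Inequality condition.** This takes the place of convexity. The question on variances satisfies it, and Lemma 2.1 applies with $f_a=\operatorname{Var}(X_a)$. Section 7.1 gives a question with polyhedral cells that violates it.

**Tie condition.** Indifference between two answers extends along algebraic sets. Consider the following example from [14], with three outcomes: (a) $P(1)\le\frac12$; (b) $P(1)\ge\frac12$ and $P(2)\ge P(3)$; (c) $P(1)\ge\frac12$ and $P(2)\le P(3)$. Here $Z_{ab}$ is the whole line $P(1)=\frac12$, on part of which $a$ is correct and $b$ is not. No number of observations helps.

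The two conditions are not sufficient in general. The missing one comes from a simple fact: when a point crosses a hypersurface, the leading term of a family of polynomials either keeps its sign or reverses it, and it makes the same choice all along the hypersurface. To state the condition we need a slightly more general kind of problem.

*Definition 4.* A *ranking problem* consists of a variety $U$, a finite set of labels $\mathcal L$, and a relation $R(x)\subseteq\mathcal L\times\mathcal L$ that is locally constant in $x\in U$. A *solution* is a family of polynomials with $f_{ab}(x)>0$ whenever $(a,b)\in R(x)$.

A solution by regular functions becomes polynomial after multiplication by the square of a common denominator. We may therefore identify $U$ with a set $X\setminus W$ given by resolution of singularities.

We stratify $W$ so that each stratum $Y$ comes with polynomials $t_1,\dots,t_r$, $r\ge1$, such that

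- the $t_i$ vanish on $Y$, and their differentials on $X$ are independent at each point of $Y$;
- $W=\{t_1\cdots t_r=0\}$ in a neighborhood of $Y$ in $X$.

To do so, run the construction of Section 3. At each step, shrink the chosen component to a Zariski neighborhood on which $W$ is the zero set of a product as above. Keep the factors that vanish identically on the component, and delete the zeros of the others. We call these strata the *walls* of $U$. They are varieties of smaller dimension than $U$, and a point has no walls.

Near $y\in Y$, the set $W$ cuts $X$ into $2^r$ connected *orthants* $\{s_it_i>0\text{ for all }i\}$, one for each $s\in\{\pm1\}^r$. Let $R(y,s)$ be the value of $R$ on orthant $s$. It is locally constant in $y$.

*Definition 5.* Take a wall $Y$, a subset $B\subseteq\mathcal L$, a partition of $B$ into at least two blocks, and a *parity* $e\in\{0,1\}^r$. The corresponding *shadow of $B$* is the following ranking problem on $Y$. Its labels are the blocks; write $[a]$ for the block of $a$. For each $s$, and each $(a,b)\in R(y,s)$ with $a,b$ in different blocks of $B$, its relation at $y$ contains

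$$([a],[b])\ \text{ if }s^e=1,\qquad ([b],[a])\ \text{ if }s^e=-1 .$$

*Definition 6.* A ranking problem is *coherent* if

- every $R(x)$ is acyclic (in particular, has no loop), and
- on every wall, every set of at least two labels has a coherent shadow.

This is a recursion on dimension. Once walls are chosen for $U$, for its walls, and so on, it involves only the finitely many connected components of these varieties and their incidences. Checking it amounts to looking for cycles in finitely many finite graphs. By Theorem 4.2 below, the result does not depend on the choices.

Now let $\Upsilon$ be an algebraic complex. Stratify $\mathbb R^{n-1}$, adapted to a list that includes polynomials defining the simplex, the cells, and the sets $Z_{ab}$. On each stratum, $\Upsilon$ defines a ranking problem with labels $\mathcal A$ and relation

$$R(P)=\{(a,b): P\in\Upsilon(a)\setminus\Upsilon(b)\}.$$

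THEOREM 4.1. *A question is finitely implementable if and only if it is an algebraic complex and its ranking problem on every stratum is coherent. This holds for every choice of stratification and walls as above.*

PROOF. We use Theorem 4.2, proved in the next subsection: a ranking problem is coherent exactly when it has a solution.

<u>ONLY IF PART.</u> Apply Proposition 4.1, and note that polynomials satisfying (1) solve the problem on every stratum.

<u>IF PART.</u> Let $V_0\subset\dots\subset V_l$ be the stratification. We show by induction on $i$ that there are polynomials $f_a$ such that, for all $a,b$,

- (A) $f_{ab}=0$ on $Z_{ab}$;
- (B) $f_{ab}>0$ on $V_i\cap\Upsilon(a)\setminus\Upsilon(b)$.

For $i=0$ take $f=0$. The case $i=l$ gives (1). So let $f$ satisfy (A) and (B) for $i-1$, and let $u$ solve the problem on $U=V_i\setminus V_{i-1}$.

If several cells have the same intersection with $U$, we may give all of them the polynomial $u_a$ of one of them. Let $q\ge0$ be a polynomial whose zero set is the union of $V_{i-1}$ and of the sets $Z_{ab}$ that miss $U$. Put $h=qu$.

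Then $h$ satisfies (A). Indeed, either $Z_{ab}$ misses $U$, and $q$ vanishes on it, or $Z_{ab}$ contains $U$, and $u_a=u_b$ by the tie condition. Since $q>0$ on $U$, it follows that on $V_i\cap\Upsilon(a)$ we have $h_{ab}\ge0$, with equality only in $V_{i-1}\cup\Upsilon(b)$.

Consider the compact set

$$K_{ab}=\{P\in V_i\cap\Upsilon(a): f_{ab}(P)\le0\}.$$

By (B), its points in $V_{i-1}$ belong to $\Upsilon(b)$. So every zero of $h_{ab}$ in $K_{ab}$ lies in $\Upsilon(a)\cap\Upsilon(b)$, where $f_{ab}=0$. The Łojasiewicz inequality gives $N$ and $c$, which we may take common to all pairs, with

$$|f_{ab}|^N\le c\,h_{ab}\quad\text{on }K_{ab}.$$

We now make all the differences of $f$ vanish to high order without changing their signs. The device is an integral known from the quasi-invariants of the symmetric group [4]. Define the polynomials

$$\tilde f_a(P)=\int_0^{f_a(P)}\prod_{b\in\mathcal A}\bigl(z-f_b(P)\bigr)^{2N}\,dz .$$

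The difference $\tilde f_{ab}$ is the integral from $f_b(P)$ to $f_a(P)$ of a nonzero nonnegative polynomial in $z$, so it has the sign of $f_{ab}$. On that interval $|z-f_a(P)|\le|f_{ab}(P)|$. Hence $|\tilde f_{ab}|\le C|f_{ab}|^N$ on the simplex, for some constant $C$.

Let $F=\tilde f+(cC+1)h$. It satisfies (A). Take $P\in V_i\cap\Upsilon(a)\setminus\Upsilon(b)$. If $f_{ab}(P)>0$, then $\tilde f_{ab}(P)>0$ and $h_{ab}(P)\ge0$, so $F_{ab}(P)>0$. Otherwise $P\in K_{ab}\setminus V_{i-1}$, and $F_{ab}(P)\ge h_{ab}(P)>0$. So $F$ satisfies (B) for $i$. □

The construction never uses that the cells cover the simplex, so it also applies to any subset of the answers. Of the inequality condition, it uses only that the cells are closed and semialgebraic.

COROLLARY 4.1. *There is an algorithm that, given semialgebraic cells with real algebraic coefficients, decides whether the question is finitely implementable, and if so computes the least number of observations.*

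PROOF. By the preceding remark it suffices to test closedness, the tie condition and coherence. All the objects involved can be computed over the real algebraic numbers.

Ideals of real algebraic sets, and hence their irreducible components and singular points, are computable [15]. This gives stratifications. In a stratification adapted to the polynomials defining the cells and the simplex, $\Upsilon(a)\cap\Upsilon(b)$ is a union of connected components of strata. So $Z_{ab}$ is the union of the Zariski closures of the strata that meet it. Resolution of singularities is effective [6]. Closedness, the tie condition, connected components, and the incidences between orthants and components are obtained by quantifier elimination and cylindrical decomposition [5]. Coherence is then a finite check.

If the answer is positive, try $k=1,2,\dots$ in turn. For each $k$, the condition of Lemma 2.1 is a first-order sentence over the reals, hence decidable. □

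### 4.2 Ranking problems

Call a family of polynomials $f$ a *weak solution* if, whenever $(a,b)\in R(x)$, we have $f_{ab}(x)\ge0$ and $f_{ab}$ is not identically zero on $U$. As with solutions, we may allow regular functions.

THEOREM 4.2. *For a ranking problem, and any choice of walls, the following are equivalent: (i) it has a solution; (ii) it has a weak solution; (iii) it is coherent.*

PROOF. We argue by induction on $\dim U$, with $U=X\setminus W$. Clearly (i) implies (ii).

<u>(ii) IMPLIES (iii).</u> Let $f$ be a weak solution. Every component of $U$ contains a point at which none of the nonzero differences $f_{ab}$ vanishes. At that point $f$ strictly decreases along $R$, so $R$ is acyclic.

Fix a wall $Y$ and a set $B$ of at least two labels. If the $f_a$, $a\in B$, all coincide on $X$, then $R$ contains no pair from $B$. Every shadow of $B$ then has an empty relation, and is coherent by induction.

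Otherwise fix $b_0\in B$ and put $g^0=(f_a-f_{b_0})_{a\in B}$. Choose $y_0\in Y$, and let $\mathcal O$ be the Noetherian local ring of regular functions of $X$ at $y_0$. Both $X$ and $Y$ are nonsingular at $y_0$. So $t_1,\dots,t_r$ extend to generators $t_1,\dots,t_\rho$ of the ideal of $Y$ in $\mathcal O$, with independent differentials at $y_0$. Let $I_j=(t_1,\dots,t_j)$ and $I_0=0$.

The vector $g^0\in\mathcal O^B$ is nonzero. Suppose $g^{j-1}$ is nonzero modulo $I_{j-1}$. By Krull's intersection theorem there is a largest $\alpha_j\ge0$ for which we can write

$$g^{j-1}\equiv t_j^{\alpha_j}g^j\pmod{I_{j-1}},\qquad g^j\in\mathcal O^B .\tag{2}$$

By maximality, $g^j$ is nonzero modulo $I_j$. We may keep $g^j_{b_0}=0$. Let $u$ be the restriction of $g^\rho$ to $Y$. Its entries are rational functions, and they are not all equal. Let $e=(\alpha_1,\dots,\alpha_r)$ modulo 2.

There is a Zariski neighborhood $O$ of $y_0$ on which the congruences (2) are identities between regular functions and the differentials of $t_1,\dots,t_\rho$ are independent. Take $y\in Y\cap O$ and $(a,b)\in R(y,s)$ with $a,b\in B$. Set $s_i=1$ for $i>r$, and consider, near $y$, the sets

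$$Q_j=\{t_1=\dots=t_j=0,\ \ s_it_i>0\text{ for }j<i\le\rho\}.$$

We claim that $s_1^{\alpha_1}\cdots s_j^{\alpha_j}g^j_{ab}\ge0$ on $Q_j$. For $j=0$ this holds because $f$ is a weak solution. If it holds for $j-1$, then (2) gives the inequality for $j$ on $Q_{j-1}$, and continuity extends it to $Q_j$. Since $y\in Q_\rho$, we obtain $s^eu_{ab}(y)\ge0$.

Multiply $u$ by the square of a common denominator. By density and continuity, the inequality then holds for every $y\in Y$ with $(a,b)\in R(y,s)$. Partition $B$ according to which $u_a$ coincide on $Y$. Then $u$ is a weak solution of the shadow with this partition and parity $e$. By induction, that shadow is coherent.

<u>(iii) IMPLIES (i).</u> Let $w\ge0$ be a polynomial whose zero set in $X$ is $W$. Let $S_{ab}=\{x\in U:(a,b)\in R(x)\}$. This is a union of components of $U$, so it is semialgebraic and its closure lies in $S_{ab}\cup W$. For a family of polynomials $f$, let $E(f)$ be the closure in $X$ of

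$$\bigcup_{a,b}\{x\in S_{ab}: f_{ab}(x)\le0\}.$$

It is compact and semialgebraic. We say that $f$ *works at* $x$ if $x\notin E(f)$. We must find a family that works everywhere.

<u>STEP 1.</u> *For every wall $Y$, some family works at all points of $Y$.*

We construct such a family $g^B$ for the problem restricted to $B\subseteq\mathcal L$, by induction on $|B|$. For a single label take $0$. For $|B|\ge2$, choose a coherent shadow of $B$ on $Y$, with parity $e$. By the induction on dimension, it has a solution $u$. Put

$$g^B_a=t^e\,u_{[a]}+(t_1\cdots t_r)^2\,g^{[a]}_a .$$

Let $y\in Y$ and $(a,b)\in R(y,s)$ with $a,b\in B$. If $[a]=[b]$, then $g^B_{ab}=(t_1\cdots t_r)^2g^{[a]}_{ab}$, which is positive on orthant $s$ near $y$. If $[a]\ne[b]$, then

$$g^B_{ab}=t^e\,(u_{[a]}-u_{[b]}+\eta),$$

where $\eta$ is a polynomial multiple of $t_1\cdots t_r$ and so vanishes at $y$. On orthant $s$, the sign of $t^e$ is $s^e$. By the definition of the shadow, $u_{[a]}(y)-u_{[b]}(y)$ also has sign $s^e$. So again $g^B_{ab}>0$ on that orthant near $y$.

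<u>STEP 2.</u> *For every $f$ there is an integer $\ell$ such that, near each point of $W\setminus E(f)$, we have $f_{ab}\ge w^\ell$ on $S_{ab}$ for all $a,b$.*

Let $D(x)$ be the distance from $x$ to $E(f)$, or $1$ if $E(f)$ is empty. Consider the compact semialgebraic set $T=\{x\in\overline{S_{ab}}: w(x)\le D(x)\}$. A point of $T$ with $w>0$ lies in $S_{ab}\setminus E(f)$, so $f_{ab}>0$ there. The Łojasiewicz inequality gives $w^N\le c|f_{ab}|$ on $T$. Near a point of $W\setminus E(f)$ we have $w\le\min(D,1/c,1)$. So any $\ell>N$ will do for this pair, and we take the maximum over all pairs.

<u>STEP 3.</u> *Let $Z\subseteq W$ be an algebraic set containing $E(f)\cap W$, and let $g$ be any family. Then some family $F$ satisfies $E(F)\cap W\subseteq Z\cap E(g)$.*

Let $q\ge0$ be a polynomial with zero set $Z$. On $E(f)$, the zeros of $w$ are zeros of $q$, so $q^N\le cw$ on $E(f)$ for some $N,c$. Take $\ell$ as in Step 2, valid for both $f$ and $g$, and put

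$$F=q^{N(2\ell+2)}f+w^{\ell+1}g .$$

Below, $C$ denotes a constant. Near a point of $W\setminus Z$, the family $f$ works and $q$ is bounded away from zero. So on $S_{ab}$, close enough to that point,

$$F_{ab}\ge w^\ell\bigl(q^{N(2\ell+2)}-Cw\bigr)>0 .$$

Near a point of $W\setminus E(g)$, we have $w^{\ell+1}g_{ab}\ge w^{2\ell+1}$ on $S_{ab}$. The first term of $F_{ab}$ can be negative on $S_{ab}$ only at points of $E(f)$, and there it is at least $-Cw^{2\ell+2}$. So $F_{ab}>0$ on $S_{ab}$ near such a point as well.

<u>STEP 4.</u> *Some family works at all points of $W$.*

Let $\emptyset=W_0\subset\dots\subset W_l=W$ be the stratification into walls. Any family satisfies $E(f)\cap W\subseteq W_l$. Suppose $E(f)\cap W\subseteq W_j$. Apply Step 3 with $Z=W_j$ and with the family $g$ that Step 1 provides for the wall $W_j\setminus W_{j-1}$. This gives $E(F)\cap W\subseteq W_{j-1}$. Continue down to $W_0$.

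<u>STEP 5.</u> Let $f$ be given by Step 4. By compactness, there is $\delta>0$ with $w\ge3\delta$ on $E(f)$. On $\overline{S_{ab}}\cap\{w\le\delta\}$, the polynomial $f_{ab}$ is positive outside $W$. So for some $\ell$ and $c>0$ we have $f_{ab}\ge cw^\ell$ on $S_{ab}\cap\{w\le\delta\}$.

Because $R$ is acyclic and locally constant, there are locally constant functions $\gamma_a$ on $U$ with $\gamma_{ab}\ge3$ on $S_{ab}$. Approximate them within $1$ on the compact set $X\cap\{w\ge\delta\}$, by the Weierstrass theorem. This gives polynomials with $g_{ab}\ge1$ on $S_{ab}\cap\{w\ge\delta\}$. Put

$$F=f+(w/2\delta)^Ng .$$

For large $N$, we have $F_{ab}>0$ on all of $S_{ab}$:

- where $w\le\delta$, the second term is at most $C2^{-N}w^\ell<cw^\ell$ in absolute value, with $C$ independent of $N$;
- where $\delta\le w<3\delta$, both terms are positive;
- where $w\ge3\delta$, the second term is at least $(3/2)^N$, which exceeds $\max_X|f_{ab}|$.

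Hence $F$ is a solution. □

## 5. THREE OUTCOMES

Many events have three outcomes, such as a win, a draw or a loss. In this case coherence is automatic, and the conditions of Proposition 4.1 are all that is needed.

Call a relation on $\mathcal L$ *polar* if there are two distinct labels, a *top* $p$ and a *bottom* $q$, such that every pair in it has the form $(p,b)$ with $b\ne p$, or $(a,q)$ with $a\ne q$. A polar relation is acyclic. Its restriction to any set of at least two labels is polar, since a missing top or bottom can be chosen anew.

LEMMA 5.1. *If $\dim U\le1$ and every $R(x)$ is polar, then the problem is coherent.*

PROOF. Every wall is a point with two sides, $s=\pm1$. Fix $B$, and let $p_\pm,q_\pm$ be tops and bottoms of the two relations restricted to $B$.

If $\{p_+,p_-\}$ and $\{q_+,q_-\}$ are disjoint, take $e=0$, with first block $\{p_+,p_-\}$ and second block the rest of $B$.

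Otherwise $p_+=q_-$ or $p_-=q_+$. Since $p_+\ne q_+$ and $p_-\ne q_-$, in both cases $\{p_+,q_-\}$ and $\{q_+,p_-\}$ are disjoint. Take $e=1$, with first block $\{p_+,q_-\}$ and second block the rest.

Either way, every pair of the shadow goes from the first block to the second. An acyclic problem on a point is coherent. □

THEOREM 5.1. *A question with at most three outcomes is finitely implementable if and only if it is an algebraic complex.*

PROOF. <u>ONLY IF PART.</u> This is Proposition 4.1.

<u>IF PART.</u> By Theorems 4.1 and 4.2, it suffices to solve the problem on each stratum $U$. By the tie condition, any two cells have equal or disjoint intersections with $U$. Keep one label for each distinct intersection; a solution for these labels extends to the others by copying. Now at most one label is correct at each point. If only one label is left, there is nothing to prove. Otherwise every $R(x)$ is polar, and Lemma 5.1 settles the case $\dim U\le1$.

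Let $\dim U=2$, and let $Y$ be a wall. Say that a label *occupies* an orthant at $y\in Y$ if it is correct there.

<u>STEP 1.</u> *For each label $a$ there is a subgroup $G_a\subseteq\{\pm1\}^r$ such that, at every $y\in Y$, the set of orthants occupied by $a$ is empty or a coset of $G_a$.*

By the inequality condition and adaptedness, $\Upsilon(a)\cap U$ is defined by finitely many conditions $g>0$, where each $g$ is regular and nowhere zero on $U$. For such a $g$, consider the problem with two labels that ranks $1$ above $2$ where $g>0$, and $2$ above $1$ where $g<0$. It has the solution $(g,0)$, so it has an acyclic shadow on $Y$, of some parity $e(g)$. This means that, at each $y$, the sign of $g$ on orthant $s$ is $s^{e(g)}$ times a sign independent of $s$. Take $G_a=\{s: s^{e(g)}=1\text{ for all these }g\}$.

<u>STEP 2.</u> Fix a set $B$ of at least two labels. We exhibit a coherent shadow.

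Suppose $r=1$. If $G_a=\{\pm1\}$ for some $a\in B$, take $e=0$ and the blocks $\{a\}$ and $B\setminus\{a\}$. At each $y$, label $a$ occupies both sides or neither, so the shadow has at most one pair and is polar. If there is no such $a$, each label of $B$ occupies at most one side at each $y$. Take $e=1$ and singleton blocks. The shadow is again polar: a label of $B$ on the positive side serves as top, and one on the negative side as bottom. In both cases Lemma 5.1 applies on $Y$.

Suppose $r=2$, so that $Y$ is a point with four quadrants. If at most one label of $B$ occupies any quadrant, take $e=0$ and any partition; the shadow is acyclic. Otherwise, by Step 1, each label occupies at most two quadrants. Then there is a parity $e$ such that $s^e$ is constant on the quadrants of each label of $B$ and takes both values on these labels. Indeed, if some label of $B$ occupies two quadrants, they form a level set of some $s^e$, and the other labels lie in the opposite level set. If none does, use a coordinate in which the quadrants of two labels of $B$ differ.

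Let the first block consist of the labels of $B$ that occupy a quadrant with $s^e=1$, and the second of the rest. Every pair of the shadow goes from the first block to the second, so it is coherent. □

COROLLARY 5.1. *With at most three outcomes, a question is finitely implementable if and only if every pair of answers is implementable.*

PROOF. Necessity is clear. Conversely, let $g_{ab}=-g_{ba}$ be the difference of the two polynomials for the pair $\{a,b\}$. Since the cells cover the simplex, $\Upsilon(a)$ is defined by $g_{ab}\ge0$ for all $b\neq a$. Since $g_{ab}$ vanishes on $Z_{ab}$, the tie condition holds. Apply Theorem 5.1. □

## 6. FOUR OR MORE OUTCOMES

One might hope to drop coherence altogether, to check it only for small sets of answers, or to replace it by an a priori bound on the number of observations. A single family of questions rules out all three.

Let $n=d+1\ge4$, and use the coordinates $x_i=P(i)-1/n$ for $1\le i\le d$. For small $\varepsilon\ge0$, put

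$$\mu=x_1\cdots x_d,\qquad \nu_j=x_j^{2d}+\varepsilon,\qquad \nu=\max_j\nu_j .$$

For $s\in\{\pm1\}^d$, let $O_s$ be the set of distributions with $s_ix_i\ge0$ for all $i$. Divide it into a *horn* and $d$ *fillers*:

$$H_s=O_s\cap\{|\mu|\ge\nu\},\qquad F_{s,j}=O_s\cap\{\nu_j=\nu\ge|\mu|\}.$$

These are the cells of a *base question*. It is implemented by the polynomials $\langle s,x\rangle+\mu^2$ for $H_s$ and $\langle s,x\rangle+\nu_j^2$ for $F_{s,j}$.

We now merge $d$ pairs of horns. With indices modulo $d$, let $M_i$ be the union of the two horns with $s_{i+1}=-1$ and $s_j=1$ for $j\notin\{i,i+1\}$. These two horns differ only in $s_i$, and since $d\ge3$, no horn is used twice. Let $\Upsilon_\varepsilon$ be the resulting question. We call the $M_i$ and the unmerged horns its *horn answers*. For small $\varepsilon$, each answer is the only correct one somewhere, so $\Upsilon_\varepsilon$ is a valid question. For $n=4$ it has 29 answers.

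THEOREM 6.1. *Let $n\ge4$.*

1. *$\Upsilon_0$ is an algebraic complex, and every set of at most $n-2$ of its answers is implementable. Yet it is not finitely implementable.*
2. *For small $\varepsilon>0$, $\Upsilon_\varepsilon$ is finitely implementable. The least number of observations tends to infinity as $\varepsilon\to0$.*

PROOF. <u>STEP 1.</u> *$\Upsilon_\varepsilon$ is an algebraic complex.*

The cell $M_i$ is defined by $d-1$ sign conditions and the inequalities $\mu^2\ge\nu_j^2$. The other cells are cells of the base question, and the tie condition between two of them is inherited from it.

A horn can meet $\{\mu=0\}$ only at the origin, and only if $\varepsilon=0$, in which case the origin lies in every cell. So the tie condition is trivial between $M_i=H_s\cup H_{s'}$ and any cell other than the fillers in $O_s$ and $O_{s'}$.

Consider $F_{s,j}$, and let $\sigma=s_1\cdots s_d$. Then $M_i\cap F_{s,j}=H_s\cap F_{s,j}$, and the Zariski closure $Z$ of this set lies in $\{\sigma\mu=\nu_j\}$. On $H_{s'}$ we have $\sigma\mu\le-\nu_j$, so $H_{s'}$ meets $Z$ at most at the origin. Thus $M_i\cap Z=H_s\cap Z=F_{s,j}\cap Z$, the last equality by the tie condition for the base question.

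<u>STEP 2.</u> *A set $B$ of answers is implementable if there are polynomials $u_a$, for its horn answers, with $u_{ab}>0$ on $\Upsilon_\varepsilon(a)\cap\{\mu\ne0\}$ whenever $a\neq b$.*

Take a stratification that is also adapted to $\mu$ and to the $\mu\pm\nu_j$. By the construction in Theorem 4.1, it suffices to solve the problem for $B$ on each stratum $U$.

If one of these polynomials vanishes on $U$, then each $M_i$ has the same intersection with $U$ as one of its two horns. The polynomials of the base question give a solution.

Otherwise $\psi=\prod_j(\mu^2-\nu_j^2)^2$ and $\mu^2$ are positive on $U$. Give a horn answer $a$ the polynomial $\mu^2+c\psi u_a$, and give $F_{s,j}$ the polynomial $\nu_j^2+c\psi\langle s,x\rangle$. On the simplex, $\psi\le|\mu^2-\nu_j^2|$ for each $j$. So for small $c>0$, the first terms decide between horn answers and fillers, and they do so correctly. Two horn answers are ranked correctly by $u$. A correct filler maximizes both $\nu_j^2$ and $\langle s,x\rangle$, so it beats every incorrect filler.

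<u>STEP 3.</u> *Existence of $u$.*

If $\varepsilon>0$, the horn answers have disjoint compact cells, and the Weierstrass theorem provides $u$ for all of them. So $\Upsilon_\varepsilon$ is finitely implementable.

Let $\varepsilon=0$. We construct $u$, by induction on size, for any set of horn answers that omits some $M_i$. This covers all sets of at most $d-1=n-2$ answers. For a single answer take $0$. For two or more, let $J$ be the set of indices $i$ with $M_i$ in the set. We claim that some coordinate $x_j$ has a constant sign $\sigma_a$ on each member $a$ (away from the origin), and that both signs occur.

- If $|J|\ge2$, take $i\in J$ with $i+1\notin J$, and let $j=i+1$. Then $x_j$ is negative on $M_i$ and positive on the other merged members.
- If $J=\{i\}$, take $j\ne i$ in which $M_i$ and another member differ.
- If $J$ is empty, take any coordinate in which two members differ.

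Split the set according to $\sigma_a$, and let $u'$ be given by induction on each part. Since $\mu^2\le|x_j|$ on the simplex, $u_a=\sigma_ax_j+c\mu^2u'_a$ has the required property for small $c>0$.

<u>STEP 4.</u> *Let $\varepsilon=0$. Suppose polynomials $f_a$, indexed by the horn answers, satisfy $f_{ab}\ge0$ on $\Upsilon_0(a)\cap\{|\mu|>\nu\}$ for all $a,b$. Then they are all equal.*

Choose $\gamma_1,\dots,\gamma_d\in(1,2)$ linearly independent over $\mathbb Q$. Since $\sum_i\gamma_i<2d\gamma_j$ for every $j$, the curve $x_i=s_iz^{\gamma_i}$ lies in $H_s\cap\{|\mu|>\nu\}$ for small $z>0$.

Suppose the $f_a$ are not all equal. Among the monomials whose coefficient $c_a$ in $f_a$ depends on $a$, let $x^\alpha$ be the unique one of least weight $\langle\alpha,\gamma\rangle$. Letting $z\to0$ shows that the answer $a$ containing $H_s$ satisfies $s^\alpha(c_a-c_b)\ge0$ for all $b$.

If some $\alpha_i$ is odd, the two horns of $M_i$ give opposite values of $s^\alpha$. The coefficient of $M_i$ is then both the largest and the smallest. If all $\alpha_i$ are even, every coefficient is the largest. In both cases $c_a$ is constant, a contradiction.

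Step 4 shows that $\Upsilon_0$ is not finitely implementable. Finally, suppose a fixed $k$ suffices along a sequence $\varepsilon\to0$. Restrict the polynomials of Lemma 2.1 to the horn answers, subtract one of them from all, and rescale to norm one. These families lie in a finite-dimensional space, so a subsequence converges to a family whose members are not all equal. A point of $\Upsilon_0(a)$ with $|\mu|>\max_j x_j^{2d}$ lies in $\Upsilon_\varepsilon(a)$ for all small $\varepsilon$. So the limit contradicts Step 4. □

The number of answers, and the number and degrees of the inequalities defining $\Upsilon_\varepsilon$, do not depend on $\varepsilon$. Hence no function of these quantities and of $n$ bounds the number of observations.

## 7. EXAMPLES

### 7.1 Finding the runner-up

Consider *"Which horse is the second most likely to win?"*. An answer is correct if it comes second in some ordering of the $n$ horses by decreasing probability.

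PROPOSITION 7.1. *For $n\ge3$, this question is finitely implementable if and only if $n=3$.*

PROOF. Among three numbers, those closest to the mean are exactly the medians. So for $n=3$ we may take $f_a=-(P(a)-\frac13)^2$.

For $n\ge4$ we apply the classical fan test [2]. Use the coordinates $y_j=P(j)-P(1)$, $j\ge2$, and the curves $y_j=s_jz^{\gamma_j}$ with positive, rationally independent exponents. For small $z>0$, the sign of a nonzero polynomial on curve $s$ is $\kappa s^\alpha$, where the sign $\kappa$ and the exponent $\alpha$ do not depend on $s$. So a polynomial that is nonnegative on three of these curves is positive on the curve whose sign vector is the product of theirs.

The cell of horse 1 contains the three curves on which only $y_2$, only $y_3$, or only $y_4$ is positive. If it were defined by polynomial inequalities, it would contain points of the curve on which all three are positive. There horse 1 comes fourth. So the inequality condition fails. □

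### 7.2 Comparing Sharpe ratios

Let $X\in\{-1,1\}$ and $Y\in\{-1,2\}$ be the returns of two bets, so that there are four outcomes. Consider *"Which bet has the larger Sharpe ratio?"*. Answer $X$ is correct when $\mathbb E[X]\sqrt{\operatorname{Var}Y}\ge\mathbb E[Y]\sqrt{\operatorname{Var}X}$, and symmetrically for $Y$.

PROPOSITION 7.2. *This question is not finitely implementable.*

PROOF. For $1<|z|<2$, let $P_z$ make the bets independent, with $\mathbb E[Y]=\eta=z^2-2$ and $\mathbb E[X]=\xi=\eta/z$. We have $\operatorname{Var}X=1-\xi^2$ and $\operatorname{Var}Y=2+\eta-\eta^2$. Since $\xi^2(2+\eta)=\eta^2$, it follows that $\xi^2\operatorname{Var}Y=\eta^2\operatorname{Var}X$. So both answers are correct when $1<z<2$.

As $P_z$ is rational in $z$, any polynomial that vanishes on these distributions also vanishes at $P_{-3/2}$. There $\xi<0<\eta$, and only answer $Y$ is correct. The tie condition fails. □

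## 8. CONCLUSION AND FUTURE WORK

We characterized the multiple-choice questions that admit a strictly proper payoff with finitely many independent observations. They are the algebraic complexes whose ranking problems are coherent. Coherence is automatic with three outcomes, and is a real restriction with four or more.

Two quantitative problems remain. Our decision procedure relies on resolution of singularities, and we give no bound on its running time. Also, we compute the least number of observations only by search. By Theorem 6.1, an estimate of that number must depend on the actual geometry of the cells, and it would be useful to identify the quantity that governs it.
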